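# A Dichotomy for Generalized Arc-Consistency on Counting Constraints over Finite Conservative Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

The SEQ_BIN meta-constraint of Petit, Beldiceanu and Lorca imposes a binary constraint $B$ along a sequence and counts the violations of a second one, $C$. Under monotonicity and continuity hypotheses, it can be filtered from minimum and maximum counts. We let $B$ and $C$ have any arity and be posted on any scopes, with repetition. We allow any fixed number of counters, which may also count the variables that take their value in given sets. For every fixed finite language of this kind over a finite set of values, with the variable domains part of the input, we prove that achieving generalized arc-consistency (GAC) is either polynomial or NP-hard under Turing reductions. The classification is decidable. If three explicit conditions hold, GAC is polynomial-time equivalent to computing minimum and maximum counts. If one of them fails, GAC is NP-hard.

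## 1 Introduction

A counting constraint requires a variable to equal the number of times some event occurs. Petit, Beldiceanu and Lorca [2011] filter their SEQ_BIN constraint by computing, for each value, the least and the greatest count compatible with it. This is enough when no intermediate count is missing, and their *counting-continuous* hypothesis was introduced to ensure that. They ask whether the class can be enlarged, in particular to constraints of higher arity, while keeping GAC and the complexity.

Behind this lies a general question: *when does computing bounds on a count suffice to control it exactly?* On a sequence, dynamic programming is polynomial in any case. On an arbitrary network it is not available, and exact counting can be NP-hard even though both bounds are easy.

This paper answers the question, with respect to polynomial time, for all finite languages over a finite set of values. Languages are *conservative*: each variable has its own domain, as it does during search. The number of counters is fixed. A counter may count satisfied constraints, as in SEQ_BIN, or the variables of the network whose value lies in a set, as in AMONG.

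We call a pair of values *heavy* if exchanging them can force an arbitrarily large jump of the count. Our main result, Theorem 1, gives three conditions on the way such pairs, and the other counted pairs, interact.

- If the conditions hold, every network splits recursively into independent variables and parts on which the count is continuous. Minimum and maximum counts on these parts then give GAC.
- If a condition fails, GAC is NP-hard.

Since the complexity of minimization is known for every finite language, a complete dichotomy follows. We do not claim the linear running times that are possible on sequences.

Section 2 fixes the notation. Section 3 defines the meta-constraint and states the theorem. Section 4 describes the attainable counts, and Section 5 derives the filtering algorithm. Section 6 proves the hardness results. Section 7 reviews related work and Section 8 concludes.

## 2 Background

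Let $\mathbb D$ be a finite set of values. A *relation* $R$ on a set $X$ of variables is a set of tuples $s:X\to\mathbb D$. Its projection on $Y\subseteq X$ is $R[Y]$. We view $R[x,y]$ as a bipartite graph on disjoint copies of $R[x]$ and $R[y]$. If $T$ is a relation on $\{h\}\cup V$, with $h\notin V$, then $T_a$ is the set of tuples on $V$ that are compatible with $h=a$.

A *pair* is a two-element subset of $\mathbb D$. Tuples $s,t$ *differ in the pair* $\{s[x],t[x]\}$ at each $x$ with $s[x]\ne t[x]$. Their *box* is $\prod_x\{s[x],t[x]\}$. Distances are Hamming distances. Two distinct tuples of $R$ are *adjacent* if their box contains no third tuple of $R$. By induction on the distance, any two tuples of $R$ are joined, inside their box, by a chain of adjacent tuples.

An *implication* between pairs $P$ and $Q$ is a three-element subset of $P\times Q$. A *parity relation* on three pairs is the set of triples with even sum, for some naming of the values of each pair by $0$ and $1$. In both definitions the pairs may coincide.

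Achieving GAC on a constraint means removing every value that belongs to none of its solutions. All reductions are polynomial-time Turing reductions. We use the NP-hardness of MAX-CUT and of BALANCED BICLIQUE, which asks whether a bipartite graph contains $K_{k,k}$ [Garey and Johnson, 1979]. We also use one published classification.

**Valued CSP dichotomy.** *For every finite set of cost functions $\mathbb D^r\to\mathbb Q\cup\{\infty\}$, minimizing a sum of such functions is either polynomial or NP-hard* [Kozik and Ochremiak, 2015; Kolmogorov *et al.*, 2017; Bulatov, 2017; Zhuk, 2020]. *The criterion separating the two cases is decidable* (see [Kolmogorov, 2019]).

## 3 The NET_COUNT Meta-Constraint

**Definition 1.** A *language* $L$ with $m$ counters consists of a map $w:\mathbb D\to\{0,1\}^m$ and a finite set of *constraint types* $(B,C)$, where $B\subseteq\mathbb D^r$ for some $r\ge1$ and $C:B\to\mathbb Z^m$.

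A *network* over $L$ has variables $X$, domains $D(x)\subseteq\mathbb D$, and a list of constraints. Each constraint applies a type to a scope in $X^r$. Constraints, and variables within a scope, may be repeated. A *solution* $I$ respects the domains and gives each scope a tuple of the corresponding $B$. Its *count* is
$$\operatorname{count}(I)=\sum_{x\in X}w(I[x])+\sum_{\text{constraints}}C(I[\text{scope}]).$$

**Definition 2.** NET_COUNT$(N_1,\dots,N_m,\mathcal N)$ holds if and only if the variables of the network $\mathcal N$ form a solution whose count is $(N_1,\dots,N_m)$.

For SEQ_BIN, take $m=1$, $w=0$, and one binary type posted on consecutive variables, with $C$ the indicator of a violation. The count is the number of stretches minus one. For AMONG constraints on $X$ with value sets $S_1,\dots,S_m$, which may overlap, let $w_j$ be the indicator of $S_j$. Ordinary constraints have $C=0$.

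The language is fixed throughout. We consider two problems.

- COUNT$(L)$: given a network, compute the set of counts of its solutions.
- BOUND$(L)$: given a network, a multiset $U$ of its variables and $\delta\in\{-1,0,1\}^m$, minimize $\sum_{x\in U}\delta\cdot w(I[x])$ over the solutions, or report that there is none.

BOUND$(L)$ includes maximization and, with $\delta=0$, satisfiability.

Achieving GAC is equivalent to COUNT$(L)$. In one direction, compute the count set once with each variable fixed to each of its values, and compare with the domains of the counters. In the other, try each of the polynomially many candidate counts.

**Definition 3.** A *switch* is a network with exactly two solutions. It *moves* the variables and the pairs in which they differ. It is *heavy* if

1. some constraint has different values of $C$ in the two solutions, or
2. it moves at least two variables, and $w$ changes at one of them.

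A pair $\{a,b\}$ is *heavy* if some heavy switch moves it. Otherwise it is *light* if $w(a)\ne w(b)$, and *neutral* if $w(a)=w(b)$. The *direction* of a light pair is $\pm(w(a)-w(b))$.

Heavy pairs are the failures of counting-continuity. With one counter and no heavy pair, the counts of adjacent solutions differ by at most one, so every count set is an interval.

A relation is *expressible* if it is the projection of the solution set of a network on distinct variables. Expressible relations are closed under projection, conjunction and restriction of domains. Equality need not be expressible.

**Definition 4.** The language $L$ is *admissible* if it satisfies three conditions.

- **(A1)** If an implication between two non-neutral pairs is expressible, then both pairs are light and have the same direction.
- **(A2)** No parity relation on heavy pairs is expressible.
- **(A3)** For each type $(B,C)$ on variables $x_1,\dots,x_r$, there are functions $u_i:B[x_i]\to\mathbb Q^m$ such that $C(s)=\sum_i u_i(s[x_i])$ for all $s\in B$, and each $u_i$ is constant on every non-heavy pair in $B[x_i]$.

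**Theorem 1.** *Let $L$ be a fixed language as in Definition 1.*

1. *If $L$ is admissible, achieving GAC on NET_COUNT over $L$ is polynomial-time equivalent to BOUND$(L)$.*
2. *If $L$ is not admissible, achieving GAC is NP-hard.*

*Consequently, achieving GAC is polynomial or NP-hard for every $L$, and the criterion separating the two cases is decidable.*

For SEQ_BIN with arbitrary arities and scopes we have $w=0$, so BOUND$(L)$ is just satisfiability.

**Example.** Let $B=\{(a_0,b_0),(a_0,b_1),(a_1,b_0),(c,c)\}$ and $C=0$. Let one counter count the values $a_1,b_1,c$. Post $B$ from left to right on the edges of a bipartite graph without isolated vertices. Each component $K$ either takes the value $c$ everywhere or selects an independent set. It contributes $\{0,\dots,\alpha(K)\}\cup\{|K|\}$ to the count, where $\alpha$ is the independence number. So the count set can have holes, but it is built from intervals by unions and sums. This remains true with arbitrary domains, and the language is polynomial.

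If $a_1$ and $b_1$ receive separate counters, the pairs $\{a_0,a_1\}$ and $\{b_0,b_1\}$ have different directions. If we instead add equality to the language, they become heavy. In both cases (A1) fails and GAC is NP-hard. Adding equality changes no polymorphism, so polymorphisms alone cannot describe the classification unless P = NP.

## 4 Consistency of NET_COUNT

We first study the effect of exchanging the two values of a heavy pair. We then describe the attainable counts in two complementary cases.

### 4.1 Properties on Heavy Pairs

**Property 1.**

(a) *If a bijection between pairs $P$ and $Q$ is expressible and $P$ is not neutral, then $P$ and $Q$ are heavy.*

(b) *Suppose that two adjacent tuples of an expressible relation differ at two or more variables, and that one of the pairs in which they differ is not neutral. Then all these pairs are heavy. In particular, adjacent tuples differ only in heavy pairs or in no heavy pair.*

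*Proof.* (a) In a network expressing the bijection, take two closest solutions with different projections. A third solution in their box would be closer to the one whose projection differs from its own. So restricting the domains to this box gives a switch, which moves $P$ and $Q$ at two distinct variables. If $w$ is not constant on $P$, this switch is heavy. Otherwise $P$ is heavy. Glue a heavy switch for $P$ at the variable that moves $P$. The result is a heavy switch moving both pairs.

(b) Restrict the relation to the box, project on two variables that move, and apply (a). ∎

A *labelling* of a set of values is a map $\ell$ such that $\{a,b\}$ is non-neutral whenever $\ell(a)\ne\ell(b)$. Given a labelling $\ell_y$ for each variable $y$, we apply $\ell$ to tuples coordinatewise.

In the next three lemmas, $T$ is an expressible relation on $\{h\}\cup V$, and $\{a,b\}\subseteq T[h]$ is heavy.

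**Lemma 1.** *Assume (A1), and let each $T[y]$, $y\in V$, have a labelling. If $T_a\cap T_b\neq\emptyset$, then $\ell(T_a)=\ell(T_a\cap T_b)=\ell(T_b)$.*

*Proof.* Let $\rho\in T_a$. Restrict the variables of $V$, one at a time, to the values having the same label as in $\rho$. By symmetry, it suffices to show that $T_a\cap T_b$ stays non-empty.

Suppose it becomes empty at $y$. Consider the domains just before this step, and take $\sigma\in T_a\cap T_b$ within them. The values $\sigma[y]$ and $\rho[y]$ have different labels. Under these domains, the relation
$$\{(c,e):\ \text{some }\tau\in T_a\cap T_c\text{ has }\tau[y]=e\}$$
is expressible, using two copies of $T$ that share $V$. On $\{a,b\}\times\{\sigma[y],\rho[y]\}$ it contains every tuple except $(b,\rho[y])$. This contradicts (A1). ∎

**Lemma 2.** *Assume (A1) and (A2). If $T_a[y]\cap T_b[y]\ne\emptyset$ for every $y\in V$, then $T_a\cap T_b\ne\emptyset$.*

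*Proof.* Otherwise, replace $V$ by a minimal subset on which the projections of $T_a$ and $T_b$ are disjoint. By hypothesis it contains two distinct variables $y,z$.

Consider the tuples $(c,c')\in\{a,b\}^2$ for which some $\rho\in T_a$ agrees with a tuple of $T_c$ outside $y$, and with a tuple of $T_{c'}$ outside $z$. This relation is expressible with three copies of $T$. It contains $(a,a)$, and by minimality it contains $(a,b)$ and $(b,a)$. By (A1) it contains $(b,b)$. Thus some $\rho\in T_a$ can be taken into $T_b$ by changing only $y$, and also by changing only $z$.

Fix the other variables as in $\rho$. Restrict $y$ and $z$ to their old and new values, named $0$ and $1$. Restrict $h$ to $a$ and $b$, also named $0$ and $1$. The resulting relation on $(h,y,z)$ contains $000$, $110$ and $101$. By disjointness, $h$ is a function of $(y,z)$.

Fixing $z=0$ leaves a bijection between $h$ and $y$, so the pair of $y$ is heavy by Property 1. The same holds for $z$. By (A1), the combination $y=z=1$ also occurs. If it occurs with $h=1$, the projection on $(h,y)$ is an implication. If it occurs with $h=0$, the relation is a parity relation. Both are excluded. ∎

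**Lemma 3.** *Assume (A1) and (A2). Suppose that $a$ and $b$ have different labels in some labelling of $T[h]$, and that the graph $T[h,y]$ is connected for every $y\in V$. Then $T_a\cap T_b\neq\emptyset$.*

*Proof.* Fix $y\in V$. Let $E$ relate two values of $T[h]$ when they have a common neighbour in $T[h,y]$. This relation is expressible, reflexive, symmetric and connected. By Lemma 2, it suffices to prove $(a,b)\in E$.

Otherwise, take a shortest $E$-path $a=p_0,\dots,p_k=b$, with $k\ge2$. For $j\ge i+3$, the relation $E$ restricts to a bijection from $\{p_i,p_j\}$ to $\{p_{i+1},p_j\}$, and to another from $\{p_i,p_j\}$ to $\{p_i,p_{j-1}\}$. Starting from $\{a,b\}$, Property 1 shows that every $\{p_i,p_j\}$ with $j\ge i+2$ is heavy.

The label changes along some edge of the path. So the path, read in one of its two directions, has consecutive vertices $p,r,q$ such that $\{p,r\}$ is not neutral. On $\{p,q\}\times\{p,r\}$, the relation $E$ contains every tuple except $(q,p)$. This contradicts (A1). ∎

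### 4.2 Counts as Sums of Labels

Until the end of Section 5, $L$ is admissible and $R$ is the non-empty solution set of a network.

**Notation 1.** For a variable $x$, let $u_x$ be the sum of the functions given by (A3) over all occurrences of $x$ in scopes. For $a\in R[x]$, put
$$\ell_x(a)=(w(a),u_x(a))\in\mathbb Q^m\times\mathbb Q^m .$$
For $U\subseteq X$, put
$$S(R,U)=\Big\{\sum_{x\in U}\ell_x(I[x]):I\in R\Big\}.$$

Each $\ell_x$ is a labelling. Across a light pair of direction $\pm\delta$, the label changes by $\pm(\delta,0)$. The count set is obtained from $S(R,X)$ by adding the two halves of each vector.

A variable whose label is constant on $R[x]$ only translates $S(R,U)$. In the next two subsections we assume that $U$ contains no such variable.

### 4.3 Splitting a Network

Suppose that $R[x,y]$ is disconnected for some distinct $x,y\in U$. Keep $x$ fixed. Start with $Z=\{x\}$ and the partition of $R[x]$ into singletons, and repeat the following step as long as possible.

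> Choose $y\in U\setminus Z$ such that the bipartite graph induced by $R[x,y]$ between the current classes and $R[y]$ is disconnected. Add $y$ to $Z$, and merge the classes that lie in the same component.

At the end, $|Z|\ge2$ and there are $q\ge2$ classes. Let $R^i$ be the set of solutions in which $x$ belongs to class $i$, and let $V=U\setminus Z$. For every $z\in Z$, the sets $R^1[z],\dots,R^q[z]$ partition $R[z]$.

**Proposition 1.** *With $+$ denoting the sum of sets,*
$$S(R,U)=S(R,V)+\bigcup_{i=1}^q S(R^i,Z).$$

*Proof.* It suffices to show that every $\alpha\in R[Z]$ is compatible with every label vector in $\ell(R[V])$.

Let $\theta$ be the final equivalence on $R[x]$. It is the transitive closure of the reflexive relations "have a common neighbour in $R[x,z]$", for $z\in Z\setminus\{x\}$. Hence it is a power of their composition, and it is expressible. So is
$$T(h,V)\iff\exists x\ \big(\theta(h,x)\wedge R[\{x\}\cup V](x,V)\big).$$
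If $a$ is in class $i$, then $T_a=R^i[V]$. Since the procedure has stopped, $T[h,y]$ is connected for each $y\in V$.

Call a pair $\{a,b\}\subseteq R[x]$ *good* if $a$ and $b$ have different classes and different labels. For $z\in Z\setminus\{x\}$, the relation $R[x,z]$ restricts to a bijection from a good pair to a pair of supporting values. Good pairs are therefore heavy. By Lemmas 3 and 1, each good pair satisfies
$$\ell(T_a)=\ell(T_a\cap T_b)=\ell(T_b).\tag{1}$$

Good pairs connect all the classes. Indeed, two classes not joined by a good pair carry one and the same label. Some third class contains another label, and is joined to both. Hence the sets in (1) all equal $\ell(R[V])$.

Next, $T_a[y]\subseteq T_b[y]$ for every good pair and every $y\in V$. To see this, let $e\in T_a[y]\setminus T_b[y]$. Since $y$ has at least two labels, (1) gives $e'\in T_a[y]\cap T_b[y]$ with a label different from that of $e$. Then $T[h,y]$ is an implication on $\{a,b\}\times\{e,e'\}$, contrary to (A1).

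Now let $\alpha\in R^i[Z]$. Choose a good pair with $a$ in class $i$ and $b$ in some class $j$. Restrict each $z\in Z$ to $\{\alpha[z]\}\cup R^j[z]$, and define $T'$ from the restricted network as above, with the same $\theta$. Then $T'_a$ is the set of tuples on $V$ compatible with $\alpha$, and $T'_b=T_b$. For each $y\in V$,
$$\emptyset\ne T'_a[y]\subseteq T_a[y]\subseteq T'_b[y].$$
Lemma 2 gives $T'_a\cap T'_b\neq\emptyset$. Lemma 1 then gives $\ell(T'_a)=\ell(T_b)=\ell(R[V])$. ∎

### 4.4 The Continuous Case

Suppose now that $R[x,y]$ is connected for all distinct $x,y\in U$. For each non-zero $\delta\in\{-1,0,1\}^m$, taken up to sign, let $U_\delta$ consist of the variables of $U$ that have exactly two labels, differing by $\pm(\delta,0)$. Call the other variables of $U$ *free*.

**Proposition 2.** *In this case,*
$$S(R,U)=\sum_{x\text{ free}}\ell_x(R[x])+\sum_{\pm\delta}S(R,U_\delta),$$
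*and each $S(R,U_\delta)$ is an arithmetic progression with difference $(\delta,0)$.*

*Proof.* Let $W=\ell(R[U])$. A *step* joins two vectors of $W$ that differ at one variable. If the label changes by $\pm(\delta,0)$, the *kind* of the change is $\pm\delta$. Every other change has a kind of its own, given by the variable and its two labels.

*(i) Suppose that $\{a,b\}\subseteq R[x]$ is heavy and has two different labels, and that $I\in R$ has $I[x]=a$. Then replacing the label at $x$ by $\ell_x(b)$ in $\ell(I[U])$ gives a vector of $W$.*

This follows from Lemmas 3 and 1, with $T=R[U]$ and $h=x$.

*(ii) Any $\sigma,\tau\in W$ are joined by a path that makes exactly one step at each variable where they differ, and no other step.*

By induction, it suffices to find a third vector of $W$ in their box when their distance is at least two. Take closest solutions $I,J$ with label vectors $\sigma,\tau$. If their box contains a third solution, its label vector is neither $\sigma$ nor $\tau$, by minimality. Otherwise $I$ and $J$ are adjacent. By Property 1 they differ only in heavy pairs, and (i) supplies the third vector.

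*(iii) If $\sigma,\tau\in W$ differ at exactly two variables $x,y$, by changes of different kinds, then all four vectors of their box belong to $W$.*

Take solutions $I,J$ with these label vectors. Restrict each other variable of $U$ to its label in $\sigma$. Restrict $x$ to $\{I[x],J[x]\}$ and $y$ to $\{I[y],J[y]\}$, and project on $(x,y)$. If four tuples remain, we are done. Three cannot remain, since by (A1) the two changes would have the same kind. If two remain, they form a bijection. Both pairs are then heavy, and (i) applies.

By (iii), consecutive steps of different kinds in a path from (ii) can be exchanged. So the steps of any chosen kind can be made first.

*(iv) The label of a free variable $x$ is independent of the other labels.*

For $\rho\in W[U\setminus\{x\}]$, let $\Lambda(\rho)=\{\lambda:(\lambda,\rho)\in W\}$. Call $\Lambda(\rho)$ *large* if it has at least three elements or contains all labels of $x$.

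Among the labels of $x$, the changes of any one kind form a matching. This is because $v-\delta$, $v$ and $v+\delta$ cannot all belong to $\{0,1\}^m$ when $\delta\ne0$.

Some $\Lambda(\rho)$ is large. By (ii), there is a step between vectors $(\lambda,\rho)$ and $(\lambda',\rho)$, which settles the case of two labels. If there is a third label $\lambda''$, take a path as in (ii) from $(\lambda,\rho)$ to a vector with label $\lambda''$ at $x$. Make first the steps having the same kind as the change from $\lambda$ to $\lambda''$. This kind differs from that of the change from $\lambda$ to $\lambda'$. By (iii), $\lambda'$ therefore remains in $\Lambda$ until the step at $x$. At that point $\Lambda$ contains all three labels.

Now suppose that $\Lambda(\rho)$ is large, and consider a step of kind $t$ from $(\lambda,\rho)$ to $(\lambda,\rho')$. The changes of kinds other than $t$ form a connected graph on $\Lambda(\rho)$. With at least three labels, this graph is a complete graph minus a matching. With two labels, the change has a kind of its own, because $x$ is free. Applying (iii) along this graph, starting at $\lambda$, gives $\Lambda(\rho)\subseteq\Lambda(\rho')$. Thus $\Lambda(\rho')$ is large, and the reverse inclusion follows by symmetry. Since steps connect $W$, the map $\Lambda$ is constant. This proves (iv).

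Finally, take $\sigma,\tau\in W$ and a path that makes its steps of kind $\pm\delta$ first. It passes through a vector that agrees with $\tau$ on $U_\delta$ and with $\sigma$ on all other non-free variables. Together with (iv), this shows that $W$ is the product of the sets $W[U_\delta]$ and the label sets of the free variables. The formula follows.

Each step changes the sum over $U_\delta$ by $0$ or $\pm(\delta,0)$. A path between two vectors attaining its extreme values therefore attains every intermediate term of the progression. ∎

## 5 GAC Filtering Algorithm

We first test satisfiability. If the network has a solution, we compute $S(R,X)$ by the following recursive procedure for $S(R,U)$. The relation $R$ is represented by its network, and the labels stay fixed during the recursion.

① Compute $R[x]$ and $R[x,y]$ for all $x,y\in U$ by satisfiability tests.

② Remove from $U$ the variables with constant label. Their labels are added to the result.

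③ If some $R[x,y]$ with distinct $x,y\in U$ is disconnected, construct $Z$ and the classes, and apply Proposition 1 recursively. Each $R^i$ is obtained by restricting $D(x)$. No call is made for an empty $V$.

④ Otherwise apply Proposition 2. The endpoints of $S(R,U_\delta)$ come from two calls to BOUND$(L)$ on $U_\delta$, with $\delta$ and $-\delta$.

Let $\Sigma_D$ denote the sum of the domain sizes.

**Proposition 3.** *If $L$ is admissible, COUNT$(L)$ can be solved in polynomial time with $O(\Sigma_D^3)$ calls to BOUND$(L)$.*

*Proof.* Correctness follows from Propositions 1 and 2.

Give a recursive call the size $\sum_{x\in U}|R[x]|$. In phase ③, the sets $R^i[z]$ partition $R[z]$ for every $z\in Z$. So there are at least two subcalls, and their positive sizes add up to at most the size of their parent. The recursion therefore has at most $2\Sigma_D$ calls. Each uses BOUND$(L)$ at most $O(\Sigma_D^2)$ times.

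The functions in (A3) have a common denominator that depends only on $L$. Every sum of labels has $2m$ coordinates, of magnitude at most linear in the input size. Hence all sets handled have polynomial size. ∎

GAC follows from the equivalence with COUNT$(L)$ noted in Section 3.

## 6 Necessity of the Conditions

### 6.1 Reading Several Quantities from One Count

To replace variables by *twins* is to make several copies of each, and to post every constraint once for each choice of one twin per variable in its scope. An assignment is a solution if and only if every choice of one twin per original variable gives a solution of the original network. Arities are fixed, so polynomially many twins give a network of polynomial size.

A *statistic* of a network is a function of its solutions of one of two forms:

- the sum of $C$ over a specified set of constraints;
- the number of variables taking a specified value, in a multiset of variables whose domain is one and the same heavy pair.

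**Lemma 4.** *Fix $t$. Given a network and $t$ statistics, an oracle for COUNT$(L)$ lets us compute in polynomial time all jointly attainable values of these statistics and of $\sum_xw(I[x])$.*

*Proof.* Let $P$ be heavy, and take a heavy switch that moves $P$ at a variable $x$. Let $e_P$ be the difference of $\operatorname{count}(I)-w(I[x])$ between its two solutions.

We can arrange that $e_P\ne0$. Suppose it is zero. If some constraint changes its value of $C$, duplicate that constraint. Otherwise replace a variable at which $w$ changes by two twins, one of which serves as $x$ if necessary. Another variable moves, so the twins must agree and the network is still a switch. In both cases $e_P$ changes.

Gluing a copy of this switch at a variable with domain $P$ excludes no solution. It adds to the count a constant, plus $e_P$ times the indicator of one value of $P$.

Add the sum of $C$ over all original constraints to the list of statistics. For the $j$-th statistic, add $K^j$ further copies of each specified constraint, or glue $K^j$ switches at each occurrence of a specified variable. Up to a known constant, the new count is
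$$\operatorname{count}(I)+\sum_{j=1}^{t+1}K^jv_j(I),$$
where $v_j$ is the statistic itself or its product with $\pm e_P$. Choose $K$ larger than twice a bound on the absolute values of the coordinates of $\operatorname{count}(I)$ and of the $v_j(I)$. Then all these vectors can be recovered as signed digits in base $K$. The sum of $w$ is the original count minus the sum of $C$. The construction is polynomial because $t$ is fixed. ∎

**Proposition 4.** *BOUND$(L)$ reduces to COUNT$(L)$.*

*Proof.* Let the network have $n$ variables, let $x$ have multiplicity $\mu_x$ in $U$, and put $\varphi=\delta\cdot w$. Replace $x$ by $1+K\mu_x$ twins, where $K>2mn$. In any solution, all twins of each variable can be given the value of the twin with least $\varphi$. So the minimum of $\sum\varphi$ over the new network is
$$\min_I\sum_x(1+K\mu_x)\varphi(I[x]).$$
Lemma 4 computes this number. It is within $mn$ of $K$ times the required optimum, which it therefore determines. ∎

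### 6.2 Implications and Parity Relations

**Proposition 5.** *If (A1) fails, COUNT$(L)$ is NP-hard.*

*Proof.* Take an offending implication between $P$ and $Q$, with missing tuple $(a,b)$. Given an instance of BALANCED BICLIQUE, create a variable with domain $P$ for each left vertex and one with domain $Q$ for each right vertex. Express the implication on every non-edge between the two sides, with fresh auxiliary variables. The graph contains $K_{k,k}$ if and only if some solution gives $a$ to at least $k$ left variables and $b$ to at least $k$ right variables.

Let $M$ be the number of variables of this network. On each side whose pair is light, replace every vertex variable by $K=4M+1$ twins. The requirement on that side becomes that at least $kK$ twins take the specified value. It is enough that more than $(k-1)K$ do so, since at least $k$ original variables then have such a twin. So it suffices to know the number of such twins to within $2M$.

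On a heavy side, the required number is a statistic. If exactly one side is light, use a coordinate in which its direction is non-zero. That coordinate of $\sum w$ determines the number of twins to within $M$.

If both sides are light, their directions are different. Being non-zero vectors of $\{-1,0,1\}^m$, they are then linearly independent. Two coordinates of $\sum w$ give two linear equations for the two numbers. The coefficients lie in $\{-1,0,1\}$, the determinant is non-zero, and each equation has error at most $M$. Cramer's rule gives both numbers to within $2M$.

In every case Lemma 4 decides the instance. ∎

**Lemma 5.** *Suppose a network $G$ has two variables $y,z$ whose domains are heavy pairs, each named $\{0,1\}$, and all four combinations extend to solutions. Suppose that, on the solutions of $G$, the indicator of $y\ne z$ is an affine function of statistics. Then COUNT$(L)$ is NP-hard.*

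*Proof.* Given an instance of MAX-CUT, create variables $y_v,z_v$ for each vertex $v$. Post a first family of copies of $G$, one on each $(y_v,z_v)$. Post a second family, one on $(y_u,z_v)$ for each edge $uv$, oriented arbitrarily. Every assignment of the $y_v$ and $z_v$ extends to a solution.

In each family, the number of copies with $y\ne z$ is an affine function of a constant number of statistics. Lemma 4 gives the jointly attainable values of these two numbers. The maximum of the second, when the first is zero, is the size of a maximum cut. ∎

A parity relation on heavy pairs provides such a network, since its third variable is the indicator of $y\ne z$. This gives the next result.

**Proposition 6.** *If (A2) fails, COUNT$(L)$ is NP-hard.*

### 6.3 Counted Constraints of Any Arity

**Proposition 7.** *If (A1) holds and (A3) fails, COUNT$(L)$ is NP-hard.*

*Proof.* Assume (A1), and assume that no network satisfies the hypothesis of Lemma 5. We prove (A3).

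Fix a type $(B,C)$ on $x_1,\dots,x_r$, with $B\neq\emptyset$, and one coordinate $f_r$ of $C$. Put $B_k=B[x_1,\dots,x_k]$. For $k=r,\dots,1$, we construct a function $u_k$ that is constant on non-heavy pairs, and a function $f_{k-1}$ on $B_{k-1}$, such that
$$f_k(\rho,a)=f_{k-1}(\rho)+u_k(a)\qquad\text{for all }(\rho,a)\in B_k .$$
The constant $f_0$ is then absorbed into $u_1$. We maintain the invariant

$(*)$ *$f_k(s)=f_k(t)$ whenever $s,t\in B_k$ differ in no heavy pair.*

For $k=r$, join $s$ to $t$ by adjacent tuples inside their box. The box of each link defines a switch that moves no heavy pair. This switch is not heavy, so $C$ does not change.

Assume $(*)$ for $k$. Put $T=B_k$, with $x_k$ in the role of $h$. Write $a\approx b$ if $T_a\cap T_b\ne\emptyset$. This relation on $B[x_k]$ is expressible, reflexive and symmetric.

**Step 1.** *If $a\approx b$, then $d(a,b)=f_k(\rho,b)-f_k(\rho,a)$ does not depend on $\rho\in T_a\cap T_b$.*

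Otherwise it differs at two tuples $\rho,\rho'$ that are adjacent in $T_a\cap T_b$. By $(*)$, the pair $\{a,b\}$ is heavy, and $\rho,\rho'$ differ in a heavy pair at some variable $y$. By Property 1, they differ only in heavy pairs.

Restrict $x_1,\dots,x_{k-1}$ to the box of $\rho,\rho'$, and $x_k$ to $\{a,b\}$. Apply Lemma 1, with every value as its own label. It shows that now $T_a=T_b=\{\rho,\rho'\}$. So exactly four tuples remain, and on them $f_k$ is a function $g(y,x_k)$ with
$$g(0,0)+g(1,1)\ne g(0,1)+g(1,0).$$

In the network consisting of the single constraint $(B,C)$, restrict also $x_{k+1},\dots,x_r$, in turn, to inclusion-minimal domains that keep the four combinations of $(y,x_k)$ feasible. Each value of a minimal domain is the only support of some combination. If there were three or more values, one would be the only support of exactly one combination. Deleting it would leave an implication between heavy pairs. Hence each of these domains has at most two values.

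On the solutions of this network,
$$g(y,x_k)=f_r(x_1,\dots,x_r)-\sum_{i>k}u_i(x_i).$$
For each $i>k$, either $u_i$ is constant on the domain of $x_i$, or this domain is a heavy pair. So $g$ is an affine function of statistics. The functions $1,y,x_k,g$ span all functions on $\{0,1\}^2$, including the indicator of $y\ne x_k$. The network therefore satisfies the hypothesis of Lemma 5, a contradiction.

**Step 2.** Let $H$ be the graph on $B[x_k]$ whose edges are the non-heavy pairs and the heavy pairs $\{a,b\}$ with $a\approx b$. Put $d(a,b)=0$ on non-heavy pairs. By $(*)$, this agrees with Step 1 where both definitions apply. *We claim that $d$ sums to zero around every cycle of $H$.* Since $d$ is antisymmetric, it suffices to consider chordless cycles that contain a heavy edge.

*Length at least four.* The cycle has consecutive vertices $p,c,q$ with $\{p,c\}$ heavy, so $p\approx c$. As $\{p,q\}$ is not an edge, it is heavy and $p\not\approx q$. If $c\approx q$, then $\approx$ is an implication on $\{p,q\}\times\{p,c\}$, contrary to (A1). If $c\not\approx q$, then $\approx$ is a bijection from $\{p,q\}$ to $\{c,q\}$. The latter pair is then heavy, so it is not an edge. Hence no such cycle exists.

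*A triangle with at least two heavy edges*, say $\{c,p\}$ and $\{c,q\}$. Consider the expressible relation
$$\{(e,e')\in\{c,p\}\times\{c,q\}:\ T_c\cap T_e\cap T_{e'}\ne\emptyset\}.$$
It contains $(c,c)$, $(p,c)$ and $(c,q)$, so by (A1) it contains $(p,q)$. All three differences can be evaluated at one common tuple, and their sum is zero.

*A triangle with exactly one heavy edge* $\{p,q\}$ and third vertex $c$. We must show that $d(p,q)=0$. Take $\rho\in T_p\cap T_q$, and let $\sigma$ be a tuple of $T_c$ closest to $\rho$. Restrict $x_1,\dots,x_{k-1}$ to their box, so that now $T_c=\{\sigma\}$. Let $\sigma'$ be a tuple of the restricted $T_p$ closest to $\sigma$. Then $(\sigma,c)$ and $(\sigma',p)$ are adjacent. Since $\{c,p\}$ is not heavy, they differ in no heavy pair.

Label values by themselves at the variables whose restricted domain is a heavy pair, and use a constant label elsewhere. Then $\sigma$ and $\sigma'$ have the same labels. Lemma 1 gives a tuple $\tau\in T_p\cap T_q$ in the box with these labels. Neither $(\tau,p)$ nor $(\tau,q)$ differs from $(\sigma,c)$ in a heavy pair. By $(*)$,
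$$f_k(\tau,p)=f_k(\sigma,c)=f_k(\tau,q).$$
This proves the claim.

**Step 3.** By Step 2, there is a function $u_k$ with $u_k(b)-u_k(a)=d(a,b)$ on all edges of $H$. It is constant on non-heavy pairs. For $(\rho,a)\in T$, the number $f_k(\rho,a)-u_k(a)$ depends only on $\rho$. This defines $f_{k-1}(\rho)$.

It remains to check $(*)$ for $k-1$. Let $\rho,\rho'\in B_{k-1}$ differ in no heavy pair. Extend them to tuples of $T$, and join these by adjacent tuples inside their box. By Property 1, a link moves either no heavy pair or only heavy pairs. In the first case, neither $f_k$ nor $u_k$ changes. In the second case, only $x_k$ moves. In both cases $f_{k-1}$ is unchanged. ∎

### 6.4 Proof of Theorem 1

Propositions 3 and 4 give the first statement. Propositions 5, 6 and 7 give the second.

For each of the $3^m$ vectors $\delta$, BOUND$(L)$ is a valued CSP over a finite language. Its cost functions are the relations $B$ and all unary relations, with costs $0$ and $\infty$, together with the unary function $\delta\cdot w$. By the valued CSP dichotomy, either all these problems are polynomial or one is NP-hard, according to a decidable criterion.

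It remains to decide admissibility. Suppose a network expresses an implication or a parity relation. Choose one solution for each of the at most four tuples. Identify the auxiliary variables that agree in all chosen solutions, intersecting their domains. The chosen solutions survive, and every new solution induces an old one. So the same relation is expressed with at most $|\mathbb D|^4+3$ variables.

The same identification bounds the size of a heavy switch moving a given pair, provided we keep two moving variables apart when there are two. Duplicate constraints are unnecessary in both cases. A finite search therefore finds the heavy pairs and decides (A1) and (A2). Condition (A3) is then a finite linear system. ∎

## 7 Related Work

Filtering from extreme counts, justified by continuity, is the idea of Petit *et al.* [2011]. Proposition 2 establishes continuity for networks that cannot be split further. Katsirelos *et al.* [2012] showed that the count sets of SEQ_BIN can have holes. Under a monotonicity assumption on $B$, they described these holes and obtained GAC in $O(nd^2)$ time, for $n$ variables and domains of size $d$. Beldiceanu *et al.* [2014] studied the gap between bounding and exact counting for counter automata. These results concern sequences.

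The closest classification is that of Bulatov and Marx [2010], which extends the Boolean case of Creignou *et al.* [2010]. They prescribe the number of occurrences of *every* value, and show that the problem is polynomial when the language has a majority polymorphism and a conservative Mal'tsev polymorphism, and NP-complete otherwise. Their theorem does not need arbitrary variable domains, whereas ours does. Their recursion over components and classes of values is the model for phase ③, and our bipartite reduction follows the style of their hardness proofs.

Their conditions do not govern AMONG constraints or counted constraints. The first language of our example is NP-hard in their setting and polynomial in ours. Moreover, their tractable relations are determined by their binary projections. Ours need not be, since any tractable conservative language may act on uncounted values. This is why Section 4 decomposes label vectors rather than solutions.

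Díaz *et al.* [2005] classified homomorphism problems to undirected graphs in which some target vertices have a prescribed number of preimages. Bulatov and Marx [2014] studied the parameterized complexity of requiring exactly $k$ non-zero variables, with $k$ as the parameter. We know of no published polynomial versus NP-hard classification of all finite conservative languages with even one exact AMONG constraint, or with an exact count of satisfied constraints.

The valued CSP dichotomy concerns minimization only. We use it solely in Section 6.4, to classify BOUND$(L)$. The two numbered statements of Theorem 1 do not depend on it.

## 8 Conclusion

We have classified GAC for counting constraints of any arity on arbitrary networks, over every fixed finite conservative language with a fixed number of counters. Unless P = NP, one algorithm covers all the polynomial cases: split the network along the jumps of the count, then compute minimum and maximum counts on the remaining parts.

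The proof uses the fact that $w$ has entries in $\{0,1\}$, so that parallel light steps have equal length. Whether the dichotomy extends to arbitrary fixed integer weights on values is left open.
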